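# Fair Community Detection with Random Overlapping Groups: Sharp Thresholds and a Computational Gap under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the true communities of a network satisfy demographic parity, the protected groups carry information about them. We determine how much, for $p$ nodes in a fixed number of equal communities and $H$ overlapping groups. Given the communities, the groups are uniform among those satisfying parity and are independent of the data. For an arbitrary data model, we locate the number of groups needed for exact recovery to within $o(p/\log p)$. In a block model of bounded average degree, where the graph alone never suffices, this gives a sharp threshold of order $p/\log p$.

For two communities we prove three further results. Below the threshold, the groups improve accuracy no more than a vanishing fraction of revealed labels. At logarithmic degree, $p^\alpha$ exactly fair groups multiply the exact recovery threshold by $1-\alpha$, and this is attained in polynomial time. Finally, when nodes represent populations of polynomial size, there is a regime where exact recovery is possible at every bounded degree. Assuming that learning with errors (LWE) is hard, the Kesten–Stigum bound is nevertheless the threshold in that regime for beating chance in polynomial time.

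## 1. Introduction

Community detection is often applied to people. This has motivated *demographic parity*, the requirement that each protected group have the same share in every community [11, 20]. Ataee Tarzanagh, Balzano and Hero [6] build parity into the estimation of Gaussian and Ising graphical models. They assume that the true communities are fair, and their model allows groups to overlap. Their error bounds improve with the number $H$ of groups through $p-H+1$, the dimension left by the parity equations of $H$ disjoint groups.

This raises a basic question: how much easier is it to find communities that are known to be fair? The dimension count suggests that $o(p)$ groups make no difference. With overlapping groups, however, each node takes part in many parity equations, as a bit does in an error-correcting code. We show that order $p/\log p$ random groups can remove every error left by the data.

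Our contributions, all for the random group model of Section 2.1, are the following.

- **A threshold for every data model.** Theorem 1 expresses the optimal probability of exact recovery through one statistic of the posterior given the data. It covers any fixed number of equal communities, and tolerances polynomially smaller than chance fluctuations. It gives sharp thresholds for bounded-degree block models.
- **No gain below the threshold.** For two communities, fewer groups are worth no more than a vanishing fraction of revealed labels (Theorem 2). In explicit examples, accuracy jumps from chance to exact recovery.
- **A computational gap from a standard assumption.** For two communities whose nodes each represent $p^c$ individuals, $c>1$, exactly fair groups can determine the communities and still be useless to efficient algorithms, assuming LWE (Theorem 3). For suitable parameters, the Kesten–Stigum bound is then a sharp computational threshold (Corollary 7).
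- **Efficient recovery below the classical threshold.** For two communities at logarithmic degree, $p^\alpha$ exactly fair groups move the threshold from $(\sqrt a-\sqrt b)^2=2$ to $(\sqrt a-\sqrt b)^2=2(1-\alpha)$. A spectral estimate followed by a linear program attains it (Theorem 4).

Section 2 gives the model, the algorithms and related work. Section 3 states the main theorems, Section 4 applies them to specific models, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** Logarithms are natural, and $[K]=\{1,\dots,K\}$. In proofs, $c$ and $C$ are positive constants that depend only on fixed parameters, and $p$ is large. "With high probability" means with probability $1-o(1)$, and *negligible* means $p^{-\omega(1)}$. We write $\operatorname{Ent}$, $I$ and $\operatorname{KL}$ for entropy, mutual information and relative entropy. For a vector $\mathbf d$ and a set $U$, let $\mathbf d(U)=\sum_{i\in U}d_i$.

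## 2. Fair Community Detection with Overlapping Groups

### 2.1 Model Framework

A labeling $\mathbf z\in[K]^p$ divides the nodes into communities $\mathcal C_1,\dots,\mathcal C_K$. It is *balanced* if each has $p/K$ nodes. Each node represents $M$ individuals. The usual case is $M=1$, while larger $M$ describes nodes such as schools or districts.

A group is a subset of the $Mp$ individuals. We record it by its count vector $\mathbf d\in\{0,\dots,M\}^p$ and call it *$\Delta$-fair for $\mathbf z$* if
$$|\mathbf d(\mathcal C_k)-\mathbf d(\mathcal C_l)|\le\Delta\qquad\text{for all }k,l\in[K].$$
For balanced labelings, $\Delta=0$ is the parity condition used in [6], imposed on each group separately.

We observe data $\mathbf Y$ and groups $\mathbf D=(\mathbf d_1,\dots,\mathbf d_H)$. *Exact recovery* means finding $\mathbf z$ up to a permutation of the labels.

**Assumption A**

- **(A1)** $K\ge2$ is fixed and divides $p$. The labeling $\mathbf z$ is uniform among balanced labelings. The law of $\mathbf Y$ given $\mathbf z$ is known but arbitrary.
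- **(A2)** Given $\mathbf z$, the groups are independent of each other and of $\mathbf Y$. Each is uniform among the $\Delta$-fair subsets of individuals.
- **(A3)** $M\ge1$ and $\Delta\ge0$ are integers with $M\le p^{c_0}$ and $\Delta\le(Mp)^\beta$, for fixed $c_0$ and $\beta<1/2$.

Under (A1), $\mathbf Y$ may be a graph, or samples from a Gaussian or Ising model on a hidden graph. It may also contain further attributes that affect the edges, as in [6, 20]. Assumption (A2) says that the $H$ groups in $\mathbf D$ have no direct effect on the data. Assumption (A3) requires parity to be tighter than the imbalance of order $\sqrt{Mp}$ that arises by chance.

Two quantities govern the results. The first is the information in one parity equation:
$$r=\log\frac{\sqrt{Mp}}{\Delta+1}.$$
By (A3), $r=\Theta(\log p)$. For $M=1$ and $\Delta=0$ we have $r=\frac12\log p$.

The second measures the uncertainty left by the data. For a partition $\mathcal P$ of $[K]$ into $|\mathcal P|$ blocks, let $\mathbf z_{\mathcal P}$ record which block contains each node's label. Define
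$$S=S(\mathbf z,\mathbf Y)=\max_{\mathcal P:\,|\mathcal P|<K}\ \frac1{K-|\mathcal P|}\log\frac1{\mathbb P(\mathbf z\mid\mathbf Y,\mathbf z_{\mathcal P})},\tag{1}$$
with $S=\infty$ if $\mathbb P(\mathbf z\mid\mathbf Y)=0$. The denominator counts the parity equations of one group that remain informative once $\mathbf z_{\mathcal P}$ is known.

When $K=2$, we write the labeling as $\mathbf x\in\{\pm1\}^p$. Fairness then reads $|\langle\mathbf d,\mathbf x\rangle|\le\Delta$, and $S=-\log\mathbb P(\mathbf x\mid\mathbf Y)$.

### 2.2 Algorithms

The first procedure attains the statistical threshold. It takes exponential time in general.

> **Algorithm 1: list decoding, with parameter $\varepsilon>0$.**
>
> S1. Form the list $\mathcal L$ of balanced $\mathbf z'$ with $S(\mathbf z',\mathbf Y)\le rH-\varepsilon p$.
>
> S2. Return any $\mathbf z'\in\mathcal L$ for which all $H$ groups are $\Delta$-fair.

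The second is for $K=2$, $M=1$ and $\Delta=0$.

> **Algorithm 2: $\ell_1$ projection onto the parity equations.**
>
> T1. Compute an estimate $\tilde{\mathbf x}\in\{\pm1\}^p$ from $\mathbf Y$.
>
> T2. Return a minimizer of $\|\tilde{\mathbf x}-\mathbf u\|_1$ over $\mathbf u\in\mathbb R^p$, subject to $\langle2\mathbf d_h-\mathbf 1,\mathbf u\rangle=0$ for all $h$.

### 2.3 Related Work

**Fair community detection.** Kleindessner et al. [20] prove consistency of fair spectral clustering with disjoint groups. Gupta and Dukkipati [16] extend it to constraints given by a representation graph, and [6] treats hidden graphs. These works give sufficient conditions for particular estimators. We give matching necessary and sufficient conditions in our group model.

**Block model thresholds.** Without groups, exact recovery requires logarithmic degree [1]. For two symmetric communities at bounded degree, beating chance is possible exactly above the Kesten–Stigum bound, and is then possible efficiently [7, 22, 23, 24]. Side information attached to individual nodes is studied in [5, 19]. A parity equation instead concerns a constant fraction of all nodes at once. Evidence for hardness below the Kesten–Stigum bound with many communities comes from low-degree polynomials and related conjectures [18, 21]. Our hardness result rests on LWE, but applies only to the model with groups.

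**Pooled data and source coding.** The scale $p/\log p$ goes back to the coin-weighing problem of Erdős and Rényi [13]. The closest results to Theorem 1 are the sharp pooled-data thresholds of El Alaoui et al. [12] and Scarlett and Cevher [28], where a maximum over merged labels also appears. There the pools are chosen independently of the labels, and their counts are observed. Here the groups are conditioned on parity and are combined with arbitrary data.

Our list decoder follows Slepian–Wolf coding [29] in its information-spectrum form [17]. The isolation of the true labeling under a hard tolerance parallels freezing in the symmetric perceptron [3, 26]. Theorem 2 uses a truncated second moment, as in work on all-or-nothing transitions [25]. Algorithm 2 is $\ell_1$ decoding [10].

**Hardness from lattices.** We use the lossy form of LWE [14] and a hybrid argument over rows in the manner of [4]. Rejection sampling from LWE-type distributions appears in [8], and lattice hardness for the symmetric perceptron appears in [30]. Our reduction replaces exact parity by a looser parity that efficient estimators cannot tell from it. It then applies our statistical lower bound to the looser model.

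## 3. Statistical and Computational Limits

### 3.1 Exact Recovery

Let $P^*$ be the largest probability of exact recovery over all estimators based on $(\mathbf Y,\mathbf D)$.

**Theorem 1.** *Suppose Assumption A holds. For every fixed $\varepsilon>0$,*
$$\mathbb P(S\le rH-\varepsilon p)-o(1)\ \le\ P^*\ \le\ \mathbb P(S\le rH+\varepsilon p)+o(1).$$
*The error terms are uniform over $H$ and the data model. Algorithm 1 attains the lower bound.*

In particular, if $S/p\to s>0$ in probability, exact recovery has a sharp threshold at $H=sp/r$. For $M=1$, allowing an imbalance $\Delta=\lfloor p^\beta\rfloor$ with $0<\beta<1/2$ multiplies this threshold by only $1/(1-2\beta)$.

### 3.2 Accuracy Below the Threshold

Let $K=2$. The accuracy of an estimator $\hat{\mathbf x}\in\{\pm1\}^p$ is its overlap
$$\operatorname{ov}(\hat{\mathbf x})=|\langle\hat{\mathbf x},\mathbf x\rangle|/p.$$

Our benchmark does not use the groups. Let $\pi$ be an independent uniform ordering of the nodes, and set
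$$v_t=\mathbb E\,\Big|\mathbb E\big[x_{\pi(t+1)}\mid\mathbf Y,\pi,x_{\pi(1)},\dots,x_{\pi(t)}\big]\Big|,\qquad v^+=\lim_{\eta\downarrow0}\limsup_{p\to\infty}v_{\lfloor\eta p\rfloor}.$$
Here $v_t$ is the best correlation with a new label that can be achieved from the data and $t$ revealed labels. It is nondecreasing in $t$, since a revealed label can be ignored. Thus $v^+$ is the optimal accuracy given the data and a vanishing fraction of the labels.

**Theorem 2.** *Suppose Assumption A holds with $K=2$. If $\mathbb P(S\ge rH+\varepsilon p)\to1$ for a fixed $\varepsilon>0$, then every estimator $\hat{\mathbf x}(\mathbf Y,\mathbf D)$ satisfies*
$$\limsup_{p\to\infty}\mathbb E\operatorname{ov}(\hat{\mathbf x})\le v^+.$$

### 3.3 A Computational Lower Bound

**Assumption B (LWE).** Fix any $\gamma\in(0,1)$. Let $k=\lceil p^\gamma\rceil$, and let $q$ be any prime with $k^2\le q\le p^{O(1)}$. Let $\mathbf B\in\mathbb Z_q^{k\times p}$, $\mathbf s\in\mathbb Z_q^k$ and $\mathbf u\in\mathbb Z_q^p$ be independent and uniform. Let $\mathbf e$ have independent $N(0,k)$ entries, rounded to integers and conditioned to lie in $[-k,k]$. Then circuits of size $p^{O(1)}$ distinguish $(\mathbf B,\mathbf B^\top\mathbf s+\mathbf e)$ from $(\mathbf B,\mathbf u)$ with only negligible advantage.

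This is the standard decisional LWE assumption with polynomial modulus, against nonuniform algorithms. By Regev's reduction [27], it follows from the corresponding quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 3.** *Suppose Assumptions A and B hold with $K=2$ and $\Delta=0$. If $\mathbb P(S\ge H\log p+\varepsilon p)\to1$ for a fixed $\varepsilon>0$, then every estimator $\hat{\mathbf x}(\mathbf Y,\mathbf D)$ running in time polynomial in $p$ satisfies*
$$\limsup_{p\to\infty}\mathbb E\operatorname{ov}(\hat{\mathbf x})\le v^+.$$

Unlike $r$, the condition in Theorem 3 does not depend on $M$. Suppose $S/p\to s>0$ in probability, $M=\lceil p^c\rceil$ with $c>1$, and $H\sim hp/\log p$ with
$$\frac{2s}{1+c}<h<s.$$
Then exact recovery is possible by Theorem 1, while no efficient estimator exceeds the benchmark $v^+$.

### 3.4 Recovery in Polynomial Time

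**Theorem 4.** *Suppose Assumption A holds with $K=2$, $M=1$ and $\Delta=0$.*

*(i) There are absolute constants $c,C>0$ with the following property. If $1\le k\le p/11$ and $H\ge Ck\log(ep/k)$, then with probability at least $1-2e^{-cH}$, step T2 recovers the communities from every $\tilde{\mathbf x}$ within Hamming distance $k$ of $\pm\mathbf x$.*

*(ii) Let $\mathbf Y$ be a block model with edge probabilities $a\log p/p$ within communities and $b\log p/p$ across them, for fixed $a>b>0$. Let $H=\lceil p^\alpha\rceil$ with $0<\alpha<1$, and put $\kappa=(\sqrt a-\sqrt b)^2/2$. If $\kappa>1-\alpha$, Algorithm 2 with a spectral first step achieves exact recovery with high probability in polynomial time. If $\kappa<1-\alpha$, then $P^*\to0$.*

## 4. Application to Block Models and Graphical Models

Assumption A is in force throughout this section.

**Corollary 5.** *Let $\mathbf Y$ be a graph with independent edges of probabilities $b_{z_iz_j}/p$, where $(b_{kl})$ is a fixed symmetric matrix with positive entries. Put*
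$$H^*=\frac1r\max_{|\mathcal P|<K}\frac{\operatorname{Ent}(\mathbf z\mid\mathbf Y,\mathbf z_{\mathcal P})}{K-|\mathcal P|}.$$
*Then $H^*=\Theta(p/\log p)$. For fixed $\varepsilon>0$, we have $P^*\to1$ if $H\ge(1+\varepsilon)H^*$, and $P^*\to0$ if $H\le(1-\varepsilon)H^*$.*

Suppose instead that this graph is hidden, and we observe samples from a Gaussian or Ising model on it. The samples can be simulated from the graph, so $(1-\varepsilon)H^*$ groups still do not suffice. By Theorem 1 and inequality (3) below, $(1+\varepsilon)p\log K/r$ groups do. The number required therefore has order $p/\log p$ at every sample size.

For weak signals the threshold is explicit.

**Corollary 6.** *Let $K=2$, and consider either of the following data models.*

*(i) A block model with edge probabilities $a/p$ within communities and $b/p$ across them, where $a,b>0$ are fixed and $(a-b)^2<2(a+b)$. Put*
$$s=\log2-\frac14\Big(a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Big).$$

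*(ii) $n\sim\tau p$ independent centered Gaussian samples with precision matrix $\mathbf I-\frac{\theta}{(1+\theta)p}\mathbf x\mathbf x^\top$, where $\tau>0$ and $0<\theta<1$ are fixed and $\tau\log\frac1{1-\theta^2}<1$. Put*
$$s=\log2-\frac\tau2\big(\theta-\log(1+\theta)\big).$$

*In both cases $S/p\to s>0$ in probability and $v^+=0$. Hence, for fixed $\varepsilon>0$, $P^*\to1$ if $H\ge(1+\varepsilon)sp/r$. If $H\le(1-\varepsilon)sp/r$, every estimator has expected overlap $o(1)$.*

**Corollary 7.** *Let $K=2$, $\Delta=0$, $M=p^8$ and $H=\lfloor p/(6\log p)\rfloor$. Let $\mathbf Y$ be the block model with edge probabilities $a/p$ and $b/p$, for fixed $a>b>0$.*

1. *For all such $a,b$, exact recovery is possible with high probability.*
2. *If $(a-b)^2>2(a+b)$, a polynomial-time estimator has expected overlap bounded away from zero.*
3. *If $(a-b)^2<2(a+b)$ and Assumption B holds, every polynomial-time estimator has expected overlap $o(1)$.*

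Part 2 is the known result for the graph alone [7, 22, 24]. It shows that part 3 is sharp.

## 5. Conclusion

For random overlapping groups, each exact parity equation supplies $\frac12\log(Mp)$ nats about the communities, to first order. Exact recovery occurs when these equations cover the uncertainty left by the data, which happens while they remove only $o(p)$ dimensions. Under LWE, this information can be inaccessible to efficient algorithms.

Two limitations remain. Theorem 3 yields a gap only when $M\ge p^c$ with $c>1$, so we have not shown whether the bounded-degree threshold is efficiently attainable for $M=1$. We also have not treated models in which all $H$ groups directly affect the edges.

## Appendix

Appendix A.1 estimates the probability that a random group is fair for one or two labelings. Appendices A.2–A.5 prove Theorems 1–4, and Appendix A.6 proves the corollaries.

### A.1 Preliminaries

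Let $\nu$ be the law of $\mathbf d$ for a uniform subset of the individuals. Its coordinates are independent $\operatorname{Bin}(M,\frac12)$ variables. Let $F_{\mathbf z}$ be the event that $\mathbf d$ is $\Delta$-fair for $\mathbf z$. Then $Z=\nu(F_{\mathbf z})$ does not depend on $\mathbf z$, and each group has law $\mu_{\mathbf z}=\nu(\cdot\mid F_{\mathbf z})$.

We use two standard binomial estimates:
$$\max_t\mathbb P(\operatorname{Bin}(m,\tfrac12)=t)\le\min(\tfrac12,m^{-1/2}),\qquad \mathbb P(\operatorname{Bin}(m,\tfrac12)=t)\ge c_Lm^{-1/2}.\tag{2}$$
The first holds for $m\ge1$. The second holds for fixed $L$, large $m$, and integers $t$ with $|t-m/2|\le L\sqrt m$.

There are at most $K^p$ labelings, and $S\le-\log\mathbb P(\mathbf z\mid\mathbf Y)$. Hence, for every $\varepsilon>0$,
$$\mathbb P\big(S>(\log K+\varepsilon)p\big)\le e^{-\varepsilon p}.\tag{3}$$

Let $F^{\mathcal P}_{\mathbf z}$ be the event that the averages $|B|^{-1}\sum_{k\in B}\mathbf d(\mathcal C_k)$, for $B\in\mathcal P$, differ pairwise by at most $\Delta$. It contains $F_{\mathbf z}$ and depends on $\mathbf z$ only through $\mathbf z_{\mathcal P}$.

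**Lemma 8.** *We have $\nu(F^{\mathcal P}_{\mathbf z})\le Ce^{-(|\mathcal P|-1)r}$ and $ce^{-(K-1)r}\le Z\le Ce^{-(K-1)r}$.*

*Proof.* Condition on the total of one block. Each other block total has at most $2K\Delta+1$ admissible values, each of probability at most $(Mp/K)^{-1/2}$. This gives both upper bounds.

For the lower bound, $\mathbf d(\mathcal C_1)$ is within $\sqrt{Mp}$ of its mean with probability at least $1/2$. Given such a value $t$, each other community total lies in $[t,t+\Delta]$ with probability at least $ce^{-r}$, by (2). ∎

Put $n_0=p/\log^3p$. For balanced $\mathbf z,\mathbf z'$, consider the cells $\mathcal C_k\cap\mathcal C'_l$, of sizes $n_{kl}$. Form a bipartite graph on the $K$ rows and $K$ columns by joining $k$ to $l$ when $n_{kl}\ge n_0$. This graph has no isolated vertex. Let $m(\mathbf z,\mathbf z')\le K$ be its number of components.

If $m=K$, the graph is a perfect matching. After relabeling, $\mathbf z'$ then differs from $\mathbf z$ in at most $K^2n_0$ nodes.

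**Lemma 9.** *Let $m=m(\mathbf z,\mathbf z')$.*

*(a) $\nu(F_{\mathbf z}\cap F_{\mathbf z'})\le(\log p)^Ce^{-(2K-m-1)r}$.*

*(b) If $m=K$ and the labelings differ in $j\ge1$ nodes after this relabeling, then*
$$\mu_{\mathbf z}(F_{\mathbf z'})\le1-c\min\big(1,e^r\sqrt{j/p}\big).$$

*Proof.* Under $\nu$, the totals of $\mathbf d$ on the cells are independent binomial variables.

(a) Take a spanning forest of the bipartite graph. It has $2K-m$ edges. Expose all cells outside the forest and one forest cell incident to a leaf. This fixes the row or column sum $t$ at that leaf.

On $F_{\mathbf z}\cap F_{\mathbf z'}$, all row and column sums are within $\Delta$ of their common average, and hence within $2\Delta$ of $t$. Expose the remaining $2K-m-1$ cells one at a time, always choosing a cell incident to a leaf of the unexposed forest. The rest of that row or column is already exposed, so the cell has at most $4\Delta+1$ admissible values. It takes one of them with probability at most
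$$(4\Delta+1)/\sqrt{Mn_0}\le4e^{-r}\log^{3/2}p.$$
Multiplying these bounds proves (a).

(b) Let $\xi_k=\mathbf d(\mathcal C'_k)-\mathbf d(\mathcal C_k)$. The vector $\boldsymbol\xi$ has sum zero and depends only on the off-diagonal cells. Choose an off-diagonal cell $(k,l)$ with $n_{kl}\ge j/K^2$, and put $\sigma=\sqrt{Mn_{kl}}/6$.

This cell enters $\xi_k$ with coefficient $-1$. Therefore $\nu(|\xi_k|<\sigma)\le1/2$, by the bound $1/2$ in (2) if $\sigma\le1$, and by the bound $(Mn_{kl})^{-1/2}$ otherwise. By Chebyshev's inequality, all off-diagonal totals are within $\sqrt{Mp}$ of their means with high probability. So with probability at least $1/3$, this holds and $|\xi_k|\ge\sigma$. Fix such off-diagonal totals.

Let $\Omega$ be the set of $\mathbf t\in\mathbb Z^K$ with
$$\max_it_i-\min_it_i\le\Delta,\qquad\Big|\sum_it_i-Mp/2\Big|\le\sqrt{Mp}.$$
Choosing the differences $t_i-t_1$ in $[0,\Delta]$ and then choosing $t_1$ shows that $|\Omega|\ge c(\Delta+1)^{K-1}\sqrt{Mp}$. By (2) applied to the diagonal cells, the vector of row sums equals each $\mathbf t\in\Omega$ with probability at least $c(Mp)^{-K/2}$. The column sums are then $\mathbf t+\boldsymbol\xi$.

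Along a progression $\mathbf t+\mathbb Z\boldsymbol\xi$, the coordinate sum is constant and the $k$th coordinate moves by at least $\sigma$ per step. The progression thus meets $\Omega$ in at most $1+2\Delta/\sigma$ points. At its last point $\mathbf t$ in $\Omega$, the vector $\mathbf t+\boldsymbol\xi$ violates fairness. It follows that
$$\nu(F_{\mathbf z}\setminus F_{\mathbf z'})\ge\frac{ce^{-(K-1)r}}{1+2\Delta/\sigma}.$$
Divide by $Z$, and use $\sqrt{Mj}/(\Delta+1)=e^r\sqrt{j/p}$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Fix $\mathcal P$ and $u>0$. By Lemma 8, there is a constant $C_1\ge0$ such that
$$\mu_{\mathbf z}\le e^{\rho}\,\nu(\cdot\mid F^{\mathcal P}_{\mathbf z}),\qquad\rho=(K-|\mathcal P|)r+C_1.$$
Condition on $(\mathbf Y,\mathbf z_{\mathcal P})$, which fixes the measure on the right. For each value of $\mathbf D$, an estimator is correct for at most $K!$ labelings. Summing over those labelings and then over $\mathbf D$ gives
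$$\mathbb P\big(\text{success and }\mathbb P(\mathbf z\mid\mathbf Y,\mathbf z_{\mathcal P})\le e^{-\rho H-u}\big)\le K!\,e^{-u}.$$
A union bound over $\mathcal P$ yields
$$P^*\le\mathbb P\big(S\le(r+C_1)H+u\big)+Ce^{-u}.\tag{4}$$

If $rH\le(\log K+2\varepsilon)p$, then $H=o(p)$, and we take $u=\varepsilon p/2$. For larger $H$, the claimed upper bound tends to one by (3).

**Lower bound.** By (3), we may discard groups until $rH\le(\log K+3\varepsilon)p$, keeping $rH\ge(\log K+2\varepsilon)p$ if any are discarded. We may also assume $rH\ge\varepsilon p$, since $S\ge0$. Thus $H=\Theta(p/\log p)$, and $(\log p)^{CH}=e^{o(p)}$.

Fix $(\mathbf z,\mathbf Y)$. If $\mathbf z\in\mathcal L$, then $\mathbf z$ passes step S2. It suffices to show that the expected number of incorrect $\mathbf z'\in\mathcal L$ that pass is $o(1)$.

First consider $\mathbf z'$ with $m=m(\mathbf z,\mathbf z')<K$. The components of the bipartite graph define a partition $\mathcal P$ of the labels of $\mathbf z'$ into $m$ blocks. Outside at most $K^2n_0$ nodes, $\mathbf z'_{\mathcal P}$ is obtained from $\mathbf z$ by a map $[K]\to\mathcal P$. Hence there are only $e^{o(p)}$ possibilities for $(\mathcal P,\mathbf z'_{\mathcal P})$.

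For each possibility, (1) shows that $\mathcal L$ contains at most $e^{(K-m)(rH-\varepsilon p)}$ labelings, because their conditional probabilities sum to at most one. By Lemmas 8 and 9(a), each passes with probability at most $e^{-(K-m)rH+o(p)}$. The total contribution is at most $e^{-\varepsilon p+o(p)}$.

By Lemma 9(b), incorrect labelings with $m=K$ contribute at most
$$K!\sum_{1\le j\le K^2n_0}(Kp)^j\exp\Big(-cH\min\big(1,e^r\sqrt{j/p}\big)\Big).$$
Uniformly in this range, $H/(j\log p)\ge c\log p$ and
$$\frac{He^r\sqrt{j/p}}{j\log p}\ge\frac{He^r}{p\log p}\ge\frac{ce^r}{\log^2p}\to\infty.$$
So the sum is $o(1)$. None of these estimates depends on the data model. ∎

### A.3 Proof of Theorem 2

The hypothesis and (3) imply $H=O(p/\log p)$. Fix $0<\eta\le\min(\varepsilon/4,1/2)$. Put
$$t_0=\lfloor\eta p\rfloor,\qquad T=\{\pi(1),\dots,\pi(t_0)\},\qquad\mathbf Y'=(\mathbf Y,\pi,\mathbf x_T).$$

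**Step 1: the groups reveal $o(p)$ nats about $\mathbf x_T$.** Let $\phi$ be the posterior of $\mathbf x$ given $\mathbf Y'$. Call a labeling *light* if its posterior probability is at most $e^{-rH-\varepsilon p/2}$, and let $w$ be the posterior mass of the light labelings.

The event $\mathbb P(\mathbf x_T\mid\mathbf Y,\pi)<e^{-2t_0}$ has probability at most $2^{t_0}e^{-2t_0}$. Outside it, $\phi(\mathbf x)\le e^{2t_0-S}$. Thus the true labeling is light with high probability, which means $\mathbb Ew\to1$.

The law of $\mathbf D$ given $\mathbf Y'$ is $\sum_{\mathbf x}\phi(\mathbf x)\mu_{\mathbf x}^{\otimes H}$. Split this mixture into its light part and the rest. Convexity of relative entropy and the inequality $\operatorname{KL}(P\|Q)\le\log\mathbb E_Q(dP/dQ)^2$ give
$$\operatorname{KL}(P_{\mathbf D\mid\mathbf Y'}\|\nu^{\otimes H})\le w\log\frac{\Xi}{w^2}+(1-w)H\log\frac1Z,$$
where the first term is zero if $w=0$, and
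$$\Xi=\sum_{\mathbf x,\mathbf x'\text{ light}}\phi(\mathbf x)\phi(\mathbf x')\Big(\frac{\nu(F_{\mathbf x}\cap F_{\mathbf x'})}{Z^2}\Big)^H.$$

Pairs with $m=1$ contribute at most $(\log p)^{CH}=e^{o(p)}$, by Lemmas 8 and 9(a). For each $\mathbf x$, only $e^{o(p)}$ labelings $\mathbf x'$ have $m=2$. These pairs contribute at most
$$e^{o(p)}e^{-rH-\varepsilon p/2}Z^{-H}=o(1).$$
Since $w\log(1/w^2)\le1$ and $H\log(1/Z)=O(p)$, we obtain
$$I(\mathbf D;\mathbf x_T\mid\mathbf Y,\pi)\le\mathbb E\operatorname{KL}(P_{\mathbf D\mid\mathbf Y'}\|\nu^{\otimes H})=o(p).$$

**Step 2: from information to accuracy.** By the chain rule, some $t\in[t_0/2,t_0)$ satisfies
$$I\big(\mathbf D;x_{\pi(t+1)}\mid\mathbf Y,\pi,x_{\pi(1)},\dots,x_{\pi(t)}\big)=o(1).$$
By Pinsker's inequality, any sign predictor of $x_{\pi(t+1)}$ that uses $\mathbf D$ and the conditioning variables has correlation at most $v_t+o(1)$.

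One such predictor is $\hat x_{\pi(t+1)}$ times the sign of $\sum_{j\le t}\hat x_{\pi(j)}x_{\pi(j)}$. Since $\pi$ is independent of $(\hat{\mathbf x},\mathbf x)$, the averages of $\hat x_ix_i$ over the first $t$ nodes and over the remaining nodes both equal $\langle\hat{\mathbf x},\mathbf x\rangle/p+o(1)$ in $L^2$. This predictor therefore has correlation $\mathbb E\operatorname{ov}(\hat{\mathbf x})+o(1)$. Hence $\mathbb E\operatorname{ov}(\hat{\mathbf x})\le v_{t_0}+o(1)$. Let $p\to\infty$ and then $\eta\downarrow0$. ∎

**Remark.** The proof uses only the lower bound on $Z$ and the upper bound in Lemma 9(a). It remains valid if the events $F_{\mathbf x}$ are replaced by subsets of a common probability at least $ce^{-r}$.

### A.4 Proof of Theorem 3

If $M<p$, then $r\le\log p$ and Theorem 2 applies. So assume $M\ge p$. The hypothesis and (3) give $H\log p\le p$.

Let $W_0=\{0\}$, and let $W_1$ be the set of even integers of absolute value at most $\sqrt M$. For $i\in\{0,1\}$, put
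$$Z_i=\nu(\langle\mathbf d,\mathbf x\rangle\in W_i),\qquad\mu^i_{\mathbf x}=\nu(\cdot\mid\langle\mathbf d,\mathbf x\rangle\in W_i).$$
We call groups with law $\mu^0_{\mathbf x}$ *exact* and groups with law $\mu^1_{\mathbf x}$ *loose*. Evenness is imposed because $\langle\mathbf d,\mathbf x\rangle\equiv\sum_id_i\pmod2$ is visible to the estimator.

Under $\nu$, the variable $\langle\mathbf d,\mathbf x\rangle+N$ is $\operatorname{Bin}(2N,\frac12)$, where $N=Mp/2$. The ratio of its probabilities at $N\pm w$ and at $N$ is
$$\prod_{j=1}^{w}\frac{N-j+1}{N+j}\in\big[1-w^2/N,\ 1\big].$$
Consequently
$$Z_0\ge\frac c{\sqrt{Mp}},\qquad1-\frac2p\le\frac{Z_1}{|W_1|Z_0}\le1,\qquad Z_1\ge\frac c{\sqrt p}.\tag{5}$$

The tolerance $\lfloor\sqrt M\rfloor$ satisfies (A3), and its value of $r$ is at most $\frac12\log p$. By Theorem 2 and the remark above, no estimator exceeds $v^+$ when all groups are loose. It remains to show that an efficient estimator has the same expected overlap, up to $o(1)$, with exact and with loose groups.

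We first show that a single exact group is statistically close to a loose one when the labeling is sufficiently uncertain.

**Lemma 10.** *Fix $\delta>0$. Let $\phi$ be a nonnegative measure on balanced labelings with total mass at most one and $\max\phi\le e^{-\delta p}$. Then*
$$\Big\|\sum_{\mathbf x}\phi(\mathbf x)(\mu^0_{\mathbf x}-\mu^1_{\mathbf x})\Big\|_1\le C_\delta/p.$$

*Proof.* Let $f=\mathbf 1_{W_0}/Z_0-\mathbf 1_{W_1}/Z_1$ and
$$\Gamma(\mathbf x,\mathbf x')=\mathbb E_\nu\big[f(\langle\mathbf d,\mathbf x\rangle)f(\langle\mathbf d,\mathbf x'\rangle)\big].$$
By Cauchy–Schwarz, the square of the norm is at most $\sum\phi(\mathbf x)\phi(\mathbf x')\Gamma(\mathbf x,\mathbf x')$.

Choose $\eta>0$ so that a Hamming ball of radius $\eta p$ has at most $e^{\delta p/2}$ points. Pairs that agree or disagree in fewer than $\eta p$ places have total weight at most $2e^{-\delta p/2}$. Since $|\Gamma|\le Z_0^{-2}=p^{O(1)}$, their contribution is negligible.

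For any other pair, Fourier inversion gives
$$|\Gamma|\le\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}|\hat f(\theta)\hat f(\theta')|\,\Big|\cos\frac{\theta+\theta'}2\cos\frac{\theta-\theta'}2\Big|^{\eta Mp}\,d\theta\,d\theta',$$
where $\hat f(\theta)=Z_0^{-1}-Z_1^{-1}\sum_{w\in W_1}\cos(w\theta)$. The elements of $W_1$ are even and at most $\sqrt M$ in absolute value. Together with (5), this gives
$$Z_0|\hat f(\theta)|\le C\big(p^{-1}+M\operatorname{dist}(\theta,\pi\mathbb Z)^2\big).$$

Let $\omega,\omega'\in[-\pi,\pi]$ represent $\theta+\theta'$ and $\theta-\theta'$ modulo $2\pi$. The map $(\theta,\theta')\mapsto(\omega,\omega')$ preserves the uniform measure on the torus. Both $\theta$ and $\theta'$ are within $(|\omega|+|\omega'|)/2$ of $\pi\mathbb Z$. Using $|\cos(\omega/2)|\le e^{-\omega^2/8}$, we find
$$|\Gamma|\le\frac C{Z_0^2}\iint_{\mathbb R^2}\big(p^{-1}+M(\omega^2+\omega'^2)\big)^2e^{-\eta Mp(\omega^2+\omega'^2)/8}\,d\omega\,d\omega'\le\frac{C_\eta}{Z_0^2Mp^3}.$$
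By (5), this is $O(p^{-2})$. ∎

**Step 1: changing one group at a time.** Let $T$ be an independent uniform set of $\lceil\sqrt p\rceil$ nodes, and put
$$\Phi=\frac1{|T|}\Big|\sum_{i\in T}\hat x_ix_i\Big|.$$
Whatever the law of the groups, $\mathbb E\Phi=\mathbb E\operatorname{ov}(\hat{\mathbf x})+o(1)$. Let $\mathcal E$ be the event $S\ge H\log p+\varepsilon p$. It depends only on $(\mathbf x,\mathbf Y)$ and has probability $1-o(1)$.

In experiment $h\in\{0,\dots,H\}$, the first $h$ groups are loose and the others are exact. We will prove, uniformly in $h\ge1$, that
$$\big|\mathbb E_h[\Phi\mathbf 1_{\mathcal E}]-\mathbb E_{h-1}[\Phi\mathbf 1_{\mathcal E}]\big|=O(1/p).\tag{6}$$
Since $H\le p/\log p$, summing (6) proves the theorem.

**Step 2: generating the other groups from LWE samples.** Put $\gamma=\min(\varepsilon/4,1/5)$ and $k=\lceil p^\gamma\rceil$. Choose a prime $q$ between $\sqrt M/(2\log p)$ and $\sqrt M/\log p$. Since $M\ge p$, these parameters are covered by Assumption B.

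To *lift* a vector in $\mathbb Z_q^p$, replace each coordinate independently by a $\operatorname{Bin}(M,\frac12)$ variable conditioned to have that residue. The nontrivial Fourier coefficients of this binomial modulo $q$ have modulus at most
$$\cos(\pi/q)^M\le e^{-c\log^2p}.$$
So the lift of a uniform vector has law $\nu$, up to negligible error.

We generate each group other than the $h$th by rejection sampling. For a group with window $W_i$, lift $N_i$ fresh candidate vectors, where
$$N_0=\lceil\sqrt{Mp}\log^2p\rceil,\qquad N_1=\lceil\sqrt p\log^2p\rceil.$$
Keep the first lift $\mathbf d$ with $\langle\mathbf d,\mathbf x\rangle\in W_i$, and use the zero vector if there is none. With uniform candidates, (5) shows that this reproduces the experiment up to negligible error.

Now replace every candidate by $\mathbf B^\top\mathbf s+\mathbf e$, using one matrix $\mathbf B$ and a fresh pair $(\mathbf s,\mathbf e)$ each time. Group $h$ is still drawn directly from $\mu^0_{\mathbf x}$ or $\mu^1_{\mathbf x}$.

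For fixed $(\mathbf x,\mathbf Y,T)$, a polynomial-size randomized circuit can generate the groups from the candidates, run the estimator, and accept with probability $\Phi$, all up to negligible error. It needs only the polynomially many bits of $\mathbf Y$ that the estimator can read. Replacing candidates one at a time and applying Assumption B shows that the conditional mean of $\Phi$ changes negligibly. The bound is uniform in $(\mathbf x,\mathbf Y,T,h)$, because the worst choice for each $p$ can be built into the circuit. It therefore suffices to prove (6) for the two modified experiments.

**Step 3: the modified groups leave the labeling uncertain.** Put $\mathbf w=\mathbf B\mathbf x\in\mathbb Z_q^k$ and $L=k\sqrt p\log p$. Discard the event that $\mathbf w=0$ or that some candidate has $|\langle\mathbf e,\mathbf x\rangle|>L$. The first has probability $q^{-k}$, and the second is negligible by Hoeffding's inequality. On the remaining event, a lift $\mathbf d$ with $\langle\mathbf d,\mathbf x\rangle=0$ must come from a candidate satisfying
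$$\langle\mathbf s,\mathbf w\rangle\in[-L,L]\pmod q.\tag{7}$$

Let $\nu_{\mathbf B}$ be the law of a lifted candidate given $\mathbf B$. Let $\nu_{\mathbf B,\mathbf w}$ be the part of that law arising from (7), without normalization. Since $q$ is prime and $\mathbf w\ne0$, its mass is at most $(2L+1)/q$.

Given $(\mathbf x,\mathbf B)$, the groups other than the $h$th are independent. By a union bound over candidates, the law of each, restricted to the remaining event, is dominated by
$$N_0\nu_{\mathbf B,\mathbf w}+N_1\nu_{\mathbf B}+\delta_{\mathbf 0}.$$
This measure depends on $\mathbf x$ only through $\mathbf w$. Its mass is at most
$$\Lambda=N_0(2L+1)/q+N_1+1\le Ckp\log^4p,$$
a bound that does not involve $M$.

Let $V$ consist of $\mathbf Y,T,\mathbf x_T,\mathbf B,\mathbf w$ and the groups other than the $h$th. Let $P'(\mathbf x,\cdot)$ be the joint measure of $(\mathbf x,V)$, restricted to $\mathcal E$ and the remaining event. It is the same in both experiments.

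On $\mathcal E$ we have $\mathbb P(\mathbf x\mid\mathbf Y)\le p^{-H}e^{-\varepsilon p}$. Hence
$$P'(\mathbf x,\cdot)\le p^{-H}e^{-\varepsilon p}R_0,$$
where $R_0$ is formed from the laws of $\mathbf Y,T,\mathbf B$, counting measure on $(\mathbf x_T,\mathbf w)$ with $\mathbf w\ne0$, and the dominating measures for the groups. The measure $R_0$ does not depend on $\mathbf x$. Because $H\log p\le p$, its mass is at most
$$2^{|T|}q^k\Lambda^H\le p^He^{\gamma p+o(p)}.$$
Thus there is a measure $R$ of mass at most one with $P'(\mathbf x,\cdot)\le e^{-\varepsilon p/2}R$ for every $\mathbf x$.

**Step 4: switching group $h$.** Let $R'=R+\sum_{\mathbf x}P'(\mathbf x,\cdot)$, which has mass at most two. Let $\phi_V(\mathbf x)$ be the density of $P'(\mathbf x,\cdot)$ with respect to $R'$. For $R'$-almost every $V$, the measure $\phi_V$ satisfies Lemma 10 with $\delta=\varepsilon/2$.

Integrating that lemma over $R'$, the two restricted laws of $(V,\mathbf d_h)$ differ by $O(1/p)$ in total variation. The statistic $\Phi\in[0,1]$ is a function of $(V,\mathbf d_h)$ and the estimator's independent randomness. This proves (6). ∎

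### A.5 Proof of Theorem 4

**Part (i).** Put $\boldsymbol\sigma_h=2\mathbf d_h-\mathbf 1$. Given $\mathbf x$, the vector $(\sigma_{hi}x_i)_i$ is uniform among balanced sign vectors. It can be generated by pairing the nodes at random and giving each pair opposite random signs. Conditioning on the pairing shows that $\boldsymbol\sigma_h$ is sub-Gaussian with an absolute constant.

Its covariance has diagonal entries $1$ and off-diagonal entries $-x_ix_j/(p-1)$. Every principal submatrix of order $2k$ is therefore within $(2k-1)/(p-1)\le1/5$ of the identity in operator norm.

We use the standard covariance bound [31, Theorem 5.39 and Remark 5.40]. For $H\ge Ck$ independent copies of a vector in $\mathbb R^{2k}$ with bounded sub-Gaussian norm, the empirical second-moment matrix is within $1/5$ of its mean with probability at least $1-2e^{-cH}$. Take a union bound over the $\binom p{2k}$ supports. With the stated probability, the matrix $\mathbf A$ with rows $\boldsymbol\sigma_h/\sqrt H$ then has restricted isometry constant
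$$\delta_{2k}\le2/5<\sqrt2-1.$$

By [9], this implies that every $k$-sparse vector is the unique minimizer of the $\ell_1$ norm among vectors with the same image under $\mathbf A$. Since $\mathbf A\mathbf x=0$, applying this to the $k$-sparse vector $\tilde{\mathbf x}\mp\mathbf x$ proves (i).

**Part (ii), recovery.** Let $\tilde{\mathbf x}$ be the sign vector of the second adjacency eigenvector. By [2, Theorem 3.2], it recovers the communities with high probability if $\kappa>1$, and makes at most $p^{1-\kappa+o(1)}$ errors in expectation if $\kappa\le1$. Choose $\alpha'$ with $\max(0,1-\kappa)<\alpha'<\alpha$. By Markov's inequality, there are at most $k=\lceil p^{\alpha'}\rceil$ errors with high probability. Part (i) then applies.

**Part (ii), impossibility.** Condition on $\mathbf x$, and fix a set $U$ containing $\lfloor p/\log^3p\rfloor$ nodes from each community. Call $i\in U$ *tied* if it has equally many neighbors in $\mathcal C_1\setminus U$ and in $\mathcal C_2\setminus U$.

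These events are independent over $i\in U$. By Stirling's formula, both neighbor counts equal $\lfloor\frac12\sqrt{ab}\log p\rfloor$ with probability $p^{-\kappa+o(1)}$. Independently of the ties, each node has a neighbor in $U$ with probability $O(\log^{-2}p)$. By Chebyshev's and Markov's inequalities, with high probability each community contains $\ell=p^{1-\kappa-o(1)}$ tied nodes that have no neighbor in $U$.

Exchanging equally many of these nodes between the communities preserves balance and the number of within-community edges. It therefore preserves the likelihood, so
$$S\ge\log\binom{2\ell}{\ell}\ge\ell\log2.$$
If $\alpha<1-\kappa$, then $H\log p=o(\ell)$. Inequality (4) with $u=H$ gives $P^*\to0$. ∎

### A.6 Proofs of the Corollaries

**Proof of Corollary 5.** Condition on $\mathbf z$. Changing one edge changes the likelihood ratio of any two labelings by a bounded factor. It thus changes $\log\mathbb P(\mathbf z\mid\mathbf Y,\mathbf z_{\mathcal P})$ by $O(1)$. Each edge has probability $O(1/p)$, so the Efron–Stein inequality bounds the variance of this quantity by $O(p)$. By symmetry, its law does not depend on $\mathbf z$. Hence $S=rH^*+O_{\mathbb P}(\sqrt p)$.

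With high probability, each community contains at least $cp$ isolated nodes. Permuting the labels of isolated nodes preserves the likelihood, so $S\ge c'p$ with high probability. Also $rH^*\le p\log K$. Thus $rH^*=\Theta(p)$, and Theorem 1 gives the threshold. ∎

**Lemma 11.** *Let $K=2$. Suppose the law of $\mathbf Y$ given $\mathbf x$ has density $L_{\mathbf x}$ with respect to a probability measure $Q$, and that for a fixed $\lambda\in(0,1)$,*
$$\mathbb E_Q[L_{\mathbf x}L_{\mathbf x'}]\le\exp\big(\lambda\langle\mathbf x,\mathbf x'\rangle^2/(2p)\big)$$
*for all balanced $\mathbf x,\mathbf x'$. Then $v^+=0$ and $S=p\log2-\log L_{\mathbf x}(\mathbf Y)+o_{\mathbb P}(p)$.*

*Proof.* Fix a set $T$ of $t$ nodes, and let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $\mathbf x_T$. Then
$$\operatorname{KL}(P_{\mathbf Y\mid\mathbf x_T}\|Q)\le\log\mathbb E\big[e^{\lambda\langle\mathbf x,\mathbf x'\rangle^2/(2p)}\mid\mathbf x_T\big].$$

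Let $g(\mathbf x_T)$ be the probability that completing $\mathbf x_T$ with independent signs gives a balanced vector. Replacing both completions by independent signs costs a factor of at most $g(\mathbf x_T)^{-2}$. Moreover,
$$\mathbb E[1/g(\mathbf x_T)]\le2^p\Big/\binom p{p/2}\le p+1.$$

With independent signs, $\langle\mathbf x,\mathbf x'\rangle=t+X$, where $X$ is a sum of $p-t$ independent signs. Fix $\lambda'\in(\lambda,1)$. We have $\lambda(t+X)^2\le Ct^2+\lambda'X^2$ and $\mathbb Ee^{\lambda'X^2/(2p)}\le(1-\lambda')^{-1/2}$. By Jensen's inequality,
$$I(\mathbf Y;\mathbf x_T)\le\mathbb E\operatorname{KL}(P_{\mathbf Y\mid\mathbf x_T}\|Q)\le Ct^2/p+C\log p.\tag{8}$$

Take $t=2\lfloor\eta p\rfloor$ for small $\eta$. By the chain rule, some $j\in[t/2,t)$ satisfies
$$I\big(\mathbf Y;x_{\pi(j+1)}\mid\pi,x_{\pi(1)},\dots,x_{\pi(j)}\big)\le C\eta+o(1).$$
Without $\mathbf Y$, the conditional mean of $x_{\pi(j+1)}$ is $-\sum_{i\le j}x_{\pi(i)}/(p-j)$, which is $o(1)$ in $L^1$. Pinsker's inequality gives $v_{\lfloor\eta p\rfloor}\le v_j\le C\sqrt\eta+o(1)$. Hence $v^+=0$.

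Finally, let $\bar L=dP_{\mathbf Y}/dQ$. Inequality (8) with $t=0$ gives $\mathbb E\log\bar L=O(\log p)$. Also $\mathbb P(\log\bar L<-u)\le e^{-u}$ for all $u>0$. Therefore $\log\bar L=o_{\mathbb P}(p)$. The formula for $S$ follows from $\mathbb P(\mathbf x\mid\mathbf Y)=L_{\mathbf x}\big/\big(\binom p{p/2}\bar L\big)$. ∎

**Proof of Corollary 6.** In case (i), let $Q$ be the Erdős–Rényi law with edge probability $(a+b)/(2p)$. Then
$$\mathbb E_Q[L_{\mathbf x}L_{\mathbf x'}]=\prod_{i<j}\Big(1+\frac{\lambda_p}px_ix_jx'_ix'_j\Big)\le e^{\lambda_p\langle\mathbf x,\mathbf x'\rangle^2/(2p)},\qquad\lambda_p\to\frac{(a-b)^2}{2(a+b)}<1.$$
Summing over edges, $\log L_{\mathbf x}(\mathbf Y)$ has mean $(\log2-s)p+o(p)$ and variance $O(p)$. The inequality $\log y\le y-1$ gives
$$s\ge\log2-\frac{(a-b)^2}{4(a+b)}>\log2-\frac12.\tag{9}$$

In case (ii), the covariance is $\mathbf I+\theta\mathbf x\mathbf x^\top/p$. Let $Q$ be the standard Gaussian law, and put $\varrho=\langle\mathbf x,\mathbf x'\rangle/p$. A Gaussian integral and convexity give
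$$\mathbb E_Q[L_{\mathbf x}L_{\mathbf x'}]=(1-\theta^2\varrho^2)^{-n/2}\le\exp\Big(\frac{n\varrho^2}2\log\frac1{1-\theta^2}\Big).$$
By the law of large numbers, $n^{-1}\log L_{\mathbf x}(\mathbf Y)\to\frac12(\theta-\log(1+\theta))$ in probability. Also $s\ge\log2-\tau\theta^2/4>0$.

In both cases, Lemma 11 gives $S/p\to s$ and $v^+=0$. The remaining claims follow from Theorems 1 and 2. ∎

**Proof of Corollary 7.** Here $r=\frac92\log p$, so $rH/p\to3/4>\log2$. Part 1 follows from Theorem 1 and (3).

Part 2 is the theorem that weak recovery from the graph is possible in polynomial time above the Kesten–Stigum bound. The version in [7] allows prescribed community sizes.

For part 3, Corollary 6 and (9) give $v^+=0$ and $S/p\to s>\log2-\frac12>\frac16$. Since $H\log p\le p/6$, Theorem 3 applies. ∎
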